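# Accessibility by Descent in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A descent method for multiobjective optimization never lets an objective increase, and it is not told which Pareto point to find. We study the points that can be reached in this way. Call $x'$ accessible from $x$ if a continuous feasible path leads from $x$ to $x'$ with all objectives nonincreasing. We assume that the objectives are continuous and that the problem is definable in an o-minimal structure. This covers polynomial data, analytic data on a compact box, and data built from exponentials and logarithms. We prove that accessibility is a definable relation, realized by a single definable family of paths. For a polynomial problem, the accessible Pareto points therefore form a semialgebraic set, and each is reached along a bounded number of algebraic arcs. No convexity or nondegeneracy is needed.

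The proof rests on a Ramsey-type theorem: among sufficiently many feasible points, two are joined by a path of bounded complexity along which every objective is monotone. We derive consequences for Newton-type methods, and we show that the inner distance of a definable set in a polyhedral norm is definable. The Ramsey-type theorem fails for every nonpolyhedral definable ordering cone that is closed, convex, pointed and solid.

**Keywords:** Multicriteria optimization, Pareto points, descent methods, accessibility, o-minimal structures, inner distance.

## 1 Introduction

A problem with several objectives usually has a continuum of Pareto optimal solutions, and a method that computes one of them makes a selection. In a scalarization method the user controls this selection through parameters. The steepest descent method of Fliege and Svaiter [9] and the Newton method of Fliege, Graña Drummond and Svaiter [8] have no such parameters. They decrease all objectives at each step, and the outcome is decided along the way. The same is true of later methods for nonconvex problems [10, 14].

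The convergence theory of these methods concerns criticality of limits and rates of convergence. It leaves open which solutions are within reach of a given starting point. The local theorem in [8] yields some Pareto point near the start, and the nonconvex experiments there end on several different local fronts. A formulation that does not depend on the method goes back to Smale [19], who considered curves along which all criteria improve. Schecter [18] studied accessibility of optima along such curves in exchange economies.

Accessibility differs from domination even for convex problems. For $F(x)=((x-1)^2,(x+1)^2)$, every point of the Pareto set $[-1,1]$ dominates $x=-3$, but only $-1$ is accessible from it. In higher dimensions a descent path may have to alternate among many tight objectives, and there is no evident bound on the number of turns it needs. Nor is it evident that the accessible set has a finite description. Its definition quantifies over paths, and reachable sets of polynomial control systems are in general not semialgebraic.

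The closest earlier results come from real geometry. Basu, Gabrielov and Vorobjov [2, 3] introduced monotone cells, constructed monotone curves in them, and decomposed bounded definable sets of dimension at most two into such cells. Hardt [11] asked whether the Euclidean inner distance of a subanalytic set is subanalytic. Kurdyka and Orro [12] approximated this distance by subanalytic ones. A recent preprint [20] answers Hardt's question affirmatively for planar sets and curves, and gives a two-dimensional counterexample.

Here we prove that accessibility is definable for every continuous problem definable in an o-minimal structure, with any number of variables and objectives (Theorem 10). The main tool is a connection theorem of Ramsey type (Theorem 9). For such problems, any finite run of any descent method can be replaced by descent paths and a bounded number of its own steps (Theorem 12). For $C^1$ problems on an open set, the possible limits of Newton-type runs with arbitrary positive definite matrices and steps that do not overshoot form a definable set (Theorem 13). We also obtain an affirmative answer to the analogue of Hardt's question for definable sets and polyhedral norms (Theorem 14). Our bounds depend on the problem and are not explicit.

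Section 2 fixes notation, and Section 3 introduces descent paths. Section 4 contains the geometric lemmas, and Section 5 the main theorems. Section 6 treats descent methods. Section 7 deals with inner distances and with other ordering cones.

## 2 Notation

We fix an o-minimal expansion of the real field, and *definable* refers to it [5, 6]. Examples are the semialgebraic sets, the globally subanalytic sets, and the structure generated by the latter and the exponential function. We use the following standard facts:

- First-order formulas in definable sets define definable sets.
- $C^k$ cell decomposition, the monotonicity theorem, definable choice and curve selection hold.
- The frontier $\overline A\setminus A$ of a nonempty definable set has smaller dimension than $A$.
- In a definable family of sets, the connected components are bounded in number and form a definable family.

Throughout, $X\subset\mathbb R^n$ is definable and $F:X\to\mathbb R^m$ is continuous and definable. Inequalities between vectors are componentwise. A point $x'$ *dominates* $x$ if $F(x')\le F(x)$ and $F(x')\ne F(x)$. A point is *(locally) Pareto optimal* if no (nearby) point of $X$ dominates it.

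Subscripts denote coordinates and superscripts number points. A *chain* in $\mathbb R^\ell$ is a sequence $p^1\le\dots\le p^N$. A *box* is a product of closed intervals, possibly degenerate or unbounded, and $[p,q]$ is the smallest box containing $p$ and $q$. The empty set counts as connected. For relations $E$ and $E'$, we write $EE'$ for the set of $(p,r)$ such that $(p,q)\in E$ and $(q,r)\in E'$ for some $q$.

Let $\operatorname{sg}v\in\{-1,0,1\}^\ell$ be the sign vector of $v$, and let $\operatorname{sg}T$ be the set of sign vectors of a linear subspace $T$. We say that $u$ *conforms* to $v$ if each nonzero $u_i$ has the sign of $v_i$. A nonzero vector of $T$ with minimal support is *elementary*. We need two facts from [16] and [17, §22].

**(L1)** Elementary vectors of $T$ with equal support are proportional. Every $v\in T$ is a sum of elementary vectors of $T$ conforming to $v$.

**(L2)** If a sign vector $s$ is not in $\operatorname{sg}T$, there is $\lambda\in T^\perp$ with $\lambda_is_i\ge0$ for all $i$, and $\lambda_is_i>0$ for some $i$.

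A *manifold* is a definable embedded $C^2$ submanifold of some $\mathbb R^\ell$, not necessarily connected. It is open in its closure.

## 3 Descent Paths

A *path* is a continuous map on $[0,1]$. A *descent path* is a path $\gamma$ in $X$ along which every $F_j$ is nonincreasing. The *accessibility relation* is
$$R=\{(x,x')\in X\times X:\ \text{some descent path leads from }x\text{ to }x'\}.$$
The paths in this definition need not be definable or rectifiable. A *definable family of paths* is a definable map $A\times[0,1]\to X$ that is continuous in its second argument. The paths of such a family have a bounded number of $C^1$ pieces on which all coordinates are monotone.

By passing to the graph of $F$, we will reduce to the case where the objectives are coordinates. Let $P\subset\mathbb R^\ell$ be definable. A definable relation $E\subset P\times P$ is *tame in $P$* if there is a definable map $\gamma:E\times[0,1]\to P$ such that $\gamma((p,q),\cdot)$ is a path from $p$ to $q$ with nondecreasing coordinates. Reparametrizing by the sum of the coordinates, we always arrange that
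$$\|\gamma((p,q),t)-\gamma((p,q),t')\|_1=|t-t'|\,\|q-p\|_1. \tag{1}$$

**Lemma 1.** *Definable subsets, finite unions and compositions of tame relations in $P$ are tame in $P$. A coordinate projection $\pi$ maps tame relations in $P$ to tame relations in $\pi(P)$. If $E$ is tame in $P$, then $\overline E$ is tame in $\overline P$.*

*Proof.* The first two assertions follow from definable choice and concatenation of paths. For $b\in\overline E$ and $\varepsilon>0$, choose definably $b(\varepsilon)\in E$ within distance $\varepsilon$ of $b$. For each $t$, the limit of $\gamma(b(\varepsilon),t)$ as $\varepsilon\downarrow0$ exists by the monotonicity theorem. It is definable in $(b,t)$, nondecreasing in $t$, and satisfies (1). In particular, it is continuous in $t$. ∎

A *stratification* of a closed definable set $P\subset\mathbb R^\ell$ is a sequence of closed definable sets
$$P=P_\ell\supset\dots\supset P_0\supset P_{-1}=\emptyset$$
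such that $P_d\setminus P_{d-1}$ is a finite disjoint union of $d$-dimensional manifolds, the *strata*, each open in $P_d$. The frontier of a $d$-dimensional stratum then lies in $P_{d-1}$.

A property of manifolds contained in $P$ is *generic* if it satisfies two conditions. It passes to definable open subsets, and every definable $A\subset P$ of dimension $d$ is, up to a set of smaller dimension, a finite disjoint union of $d$-dimensional manifolds with the property.

**Lemma 2.** *For every generic property, $P$ has a stratification whose strata have that property.*

*Proof.* Suppose that $P_d$ has been constructed. If $\dim P_d<d$, put $P_{d-1}=P_d$. Otherwise write $P_d$ as a disjoint union of $d$-dimensional manifolds $M_i$ with the property and a remainder of smaller dimension. Let $P_{d-1}$ be the closure of the union of the remainder and the frontiers of the $M_i$. The sets $M_i\setminus P_{d-1}$ are open in $P_d$ and serve as strata. ∎

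A manifold $M$ is *uniform* if $\operatorname{sg}T_xM$ and $\operatorname{sg}(T_xM)^\perp$ do not depend on $x\in M$. These data are definable and take finitely many values, so uniformity is generic.

Let $s$ be the sign vector of an elementary tangent vector of a uniform manifold $M$. By (L1), the tangent vectors supported in $\operatorname{supp}s$ form a line at every point. Hence there is a unique $C^1$ vector field on $M$ with sign vector $s$ and $\ell^1$-norm one. We call it an *elementary field*. Its maximal integral curves are the connected components of the slices
$$M\cap\{x:\ x_i=c_i\text{ for all }i\notin\operatorname{supp}s\},$$
so they form a definable family.

## 4 Auxiliary Technical Results

We first show that, on a uniform manifold cut by a box, a coordinate function has no saddle points. Given a manifold $M$, a box $B$ and an index $j$, call $z\in M\cap B$ *blocked* if there is no $v\in T_zM$ with $v_j<0$ and $z+tv\in B$ for small $t>0$.

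**Lemma 3.** *Let $x\in Q=M\cap B$, and suppose that $M$ is uniform near $x$.*

1. *If $x$ is not blocked, then neither are the nearby points of $Q$. Moreover, for every neighborhood $V$ of $x$ there is a continuous $\pi:Q\to Q$ that moves $x$, fixes all points outside $V$, maps $Q\cap V$ into $V$, and strictly lowers the $j$th coordinate of every point it moves.*
2. *If $x$ is blocked, then every $z\in Q$ near $x$ satisfies $z_j\ge x_j$, and is blocked if $z_j=x_j$.*

*Proof.* The feasible directions of $B$ at $x$ are described by sign conditions. In item 1, (L1) therefore gives a feasible elementary tangent vector with negative $j$th coordinate. Its elementary field, defined near $x$, respects all bounds of $B$ that are active at $x$. The other bounds are inactive near $x$. Let $\pi(z)$ be the result of following this field for a time $\rho(z)$, where $\rho\ge0$ is small, continuous, supported close to $x$, and positive at $x$. This proves item 1.

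Item 2 is clear if $x_j$ is at its lower bound in $B$. Otherwise, Farkas' lemma gives $\lambda\in(T_xM)^\perp$ with $\lambda_j>0$ and the following property for $i\ne j$: if $\lambda_i<0$ then $x_i$ is at its lower bound, and if $\lambda_i>0$ then $x_i$ is at its upper bound. By (L1), we may take $\lambda$ elementary. Let its support be $\{j\}\cup I$, with $j\notin I$.

By uniformity, there is an elementary normal vector with the same signs at every nearby point. Thus $z\mapsto z_I$ is a submersion near $x$, and locally $z_j=h(z_I)$, where $\partial_ih$ has the sign of $-\lambda_i$. For $z\in Q$ near $x$, this gives $z_j\ge x_j$, with equality only if $z_I=x_I$. In that case, the normal vector at $z$ with the signs of $\lambda$ shows that $z$ is blocked. ∎

The next proof is the classical deformation argument, in the spirit of the connectedness lemma in [1]. We allow one extra function $\tau$, which will be needed in Lemma 8. Taking $\tau$ constant covers the components of $M\cap B$.

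**Lemma 4.** *Let $M$ be a uniform manifold, $B$ a box, $\tau:M\to\mathbb R$ a definable $C^2$ function, and $\alpha<\beta$. Suppose that the graph of $\tau$ is uniform near each point $(x,\tau(x))$ with $x\in B$ and $\tau(x)\in\{\alpha,\beta\}$. Let $Q$ be a compact connected component of*
$$\{x\in M\cap B:\ \alpha\le\tau(x)\le\beta\}.$$

1. *The set $Q\cap B'$ is connected for every box $B'$.*
2. *If $p\le q$ lie in $Q$ and $p_j<q_j$, then $T_qM$ contains a vector $v\ge0$ with $v_j>0$.*

*Proof.* Fix $j$, and define blocked points using the graph of $\tau$ and the box $B\times[\alpha,\beta]$. The conclusions of Lemma 3 hold at every point of $Q$. Where $\tau\in\{\alpha,\beta\}$, apply that lemma to the graph. Elsewhere, apply it to $M$. We obtain:

(∗) If $Z\subset Q$ is connected and $x_j$ is not constant on $Z$, then no maximizer of $x_j$ on $Z$ is blocked.

Indeed, the set of blocked maximizers is closed in $Z$ by item 1 of Lemma 3, is open in $Z$ by item 2, and is not all of $Z$.

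We show that $Q_c=\{x\in Q:x_j\le c\}$ is connected. Take $p,q\in Q_c$, and let $c^*$ be the infimum of those $c'\ge c$ for which $p$ and $q$ lie in one component of $Q_{c'}$. The intersection of these nested compact components is a compact connected set $Z\subset Q_{c^*}$ containing $p$ and $q$.

Suppose that $c^*>c$. By (∗), no point of $Z\cap\{x_j=c^*\}$ is blocked. Each such point is moved by a map $\pi$ from Lemma 3 that fixes $p$ and $q$. By compactness, finitely many of these maps suffice. Each of them either fixes a given point or lowers its $j$th coordinate. Their composition therefore maps $Z$ to a compact connected subset of $Q\cap\{x_j<c^*\}$ containing $p$ and $q$. This contradicts the definition of $c^*$. Hence $c^*=c$, and $Q_c$ is connected.

A nonempty $Q_c$ satisfies the hypotheses of the lemma for a smaller box. The same argument applies to $\{x_j\ge c\}$. Imposing the bounds of $B'$ one at a time proves item 1.

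For item 2, apply (∗) with the box $[p,q]$ and $Z=Q\cap[p,q]$. It gives a feasible tangent vector at $q$ with negative $j$th coordinate. Every feasible vector at $q$ is $\le0$, so its negative is the required $v$. ∎

Call a uniform manifold $M$ *pseudolinear* if
$$\operatorname{sg}(q-p)\in\operatorname{sg}T_pM\qquad\text{for all }p,q\in M.$$

**Lemma 5.** *Pseudolinearity is a generic property.*

*Proof.* The property passes to open subsets, so it suffices to decompose a uniform manifold $M$. For a nonzero sign vector $\chi$ of its normal spaces, write $p\prec_\chi q$ if $\chi_i(q_i-p_i)\ge0$ for all $i$, with strict inequality for some $i$. This is a strict partial order. We claim that $\prec_\chi$-increasing sequences in $M$ have bounded length.

Suppose not. Append the coordinate $1/\operatorname{dist}(x,\overline M\setminus M)$, taken to be zero if $M$ is closed. This turns $M$ into a closed definable set $P$. By the Erdős–Szekeres theorem [7], there are arbitrarily long $\prec_\chi$-increasing sequences in $P$ along which every coordinate is monotone. After reflecting coordinates, we may assume that $\chi\ge0$ and that these sequences are chains.

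Stratify $P$ by uniform manifolds. A tangent vector of a stratum projects to a tangent vector of $M$, which is orthogonal to a vector with signs $\chi$. Hence no stratum has a tangent vector $v\ge0$ with $v_j>0$ for some $j\in\operatorname{supp}\chi$. By item 2 of Lemma 4, two terms of one of our chains never lie in the same compact component of the intersection of a stratum with a box.

Choose $L$ larger than the total number of components of the sets $S\cap B$, with $S$ ranging over the strata, for every box $B$. Let $d$ be least such that $P_d$ contains arbitrarily long $\prec_\chi$-increasing chains. Cut such a chain into disjoint blocks of $L$ consecutive points.

If the box $B$ spanned by a block missed $P_{d-1}$, then $S\cap B$ would be compact for every $d$-dimensional stratum $S$. Two points of the block would then share a compact component, which is impossible. So each of these boxes contains a point of $P_{d-1}$. These points form an arbitrarily long $\prec_\chi$-increasing chain in $P_{d-1}$, contradicting the choice of $d$. The claim follows.

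Now argue as in Mirsky's theorem [13]. The length of the longest $\prec_\chi$-increasing sequence ending at $p$ is bounded, and hence is a definable function of $p$. Partition $M$ by the values of these functions for all $\chi$. Two points $p,q$ in one part are incomparable for every $\chi$, so (L2) gives $\operatorname{sg}(q-p)\in\operatorname{sg}T_pM$. The interiors of the parts in $M$ are therefore pseudolinear, and the rest has smaller dimension. ∎

On a pseudolinear manifold, one can move monotonically toward any target until either the target or the frontier is reached.

**Lemma 6.** *Let $M\subset\mathbb R^\ell$ be pseudolinear. There is a closed tame relation $E_M$ in $\overline M$ such that, for all $p\le q$ in $M$:*

1. *If $M\cap[p,q]$ is compact, then $(p,q)\in E_M$.*
2. *Otherwise, $(p,r)\in E_M$ for some $r\in(\overline M\setminus M)\cap[p,q]$.*

*Moreover, if $B$ is a box and $M\cap B$ is compact, then $M\cap B$ is connected.*

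*Proof.* Let $p\ne q$ be any points of $M$. By pseudolinearity and (L1), some elementary field conforms to $q-p$. Follow it from $p$. The coordinates that already agree with those of $q$ stay fixed, and all moving coordinates approach those of $q$. Within time $\|q-p\|_1$, either one more coordinate agrees, or the maximal integral curve converges to a point of $(\overline M\setminus M)\cap[p,q]$.

In the first case, repeat from the new point. After at most $\ell$ arcs, all contained in $[p,q]$, we reach $q$ or a frontier point. The latter is impossible if $M\cap[p,q]$ is compact. This proves the last assertion.

Let $E_M$ be the closure of the set of pairs joined by at most $\ell$ forward arcs of nonnegative elementary fields. These arcs form a definable family, so $E_M$ is tame by Lemma 1. Item 1 follows from the construction above.

For item 2, take $q^k\in M\cap[p,q]$ converging to a frontier point $r$, and move from $p$ toward each $q^k$. If one of these motions ends at a frontier point, we are done. Otherwise $(p,q^k)\in E_M$ for all $k$, and so $(p,r)\in E_M$. ∎

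We can therefore push a long chain forward until it lies in a stratum whose frontier no longer interferes.

**Lemma 7.** *Let $P\subset\mathbb R^\ell$ be closed and definable, with a stratification by pseudolinear manifolds. There is a closed tame relation $E$ in $P$ with the following property. For every $K$, every sufficiently long chain in $P$ has a subchain $a^1,\dots,a^K$ for which there are a stratum $M$ and points $r^1,\dots,r^K\in M$ satisfying*
$$a^1\le r^1\le a^2\le\dots\le a^K\le r^K,\qquad (a^i,r^i)\in E,\qquad M\cap[r^1,r^K]\text{ compact}. \tag{2}$$

*Proof.* Let $E_0$ be the union of the relations $E_M$ over all strata. It contains the diagonal. We prove the assertion for chains in $P_d$, with the $d$-fold composition $E_0^d$, by induction on $d$. We then take $E$ to be the closure of $E_0^\ell$. For $d=0$, a long chain repeats a point $K$ times.

Let $d>0$, and let $N'$ be a length that suffices for $P_{d-1}$ and $2K$. A long chain in $P_d$ either has $N'$ terms in $P_{d-1}$, in which case we are done, or has $KN'$ terms in one $d$-dimensional stratum $M$. Cut the latter into $N'$ blocks of $K$ consecutive terms. If the box of some block meets $M$ in a compact set, take that block, with $r^i=a^i$.

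Otherwise, Lemma 6 relates the first point of each block by $E_0$ to a point of $P_{d-1}$ in the box of that block. These new points form a chain of length $N'$. By induction, we obtain a subchain $c^1,\dots,c^{2K}$ and corresponding points $r^1,\dots,r^{2K}$. Let $a^i$ be the first point of the block that produced $c^i$. Then $(a^i,r^i)\in E_0^d$ and $r^i\le c^{i+1}\le a^{i+2}$. Keeping every second index gives (2). ∎

The last lemma provides the way back. Suppose that we are given increasing arcs, each lying below the next. It shows how to pass from the upper end of one arc to the lower end of a later one.

**Lemma 8.** *Let $A\subset\mathbb R^\ell$ be closed and definable, and let $P\subset\mathbb R^{2\ell}$ be a closed tame relation in $A$. There are a stratification of $P$ by pseudolinear manifolds, an integer $L$, and a tame relation $E$ in $A$ with the following property. Suppose that $b^i=(a^i,r^i)$, $0\le i\le L$, lie in one stratum $S$, that $r^i\le a^{i+1}$ for $i<L$, and that $S\cap[b^0,b^L]$ is compact. Then $(r^0,a^k)\in E$ for some $k\in\{0,\dots,L\}$.*

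*Proof.* We will include the diagonal in $E$. Then $k=0$ works for any stratum contained in the diagonal, so we only need to treat the rest of $P$.

*Choice of the strata.* Let $\gamma$ be the family of paths of $P$, and put $G(b,t)=(b,\gamma(b,t))$. Off the diagonal, (1) shows that $t$ is a smooth function of $G(b,t)$. Thus $G$ embeds every manifold on which it is $C^2$.

We require each stratum $S$ to carry definable $C^2$ functions $0=\xi_0<\dots<\xi_k=1$ with the following properties.

(a) The map $G$ is $C^2$ on the graph of each $\xi_\nu$ and on each set $\{(b,t):b\in S,\ \xi_{\nu-1}(b)<t<\xi_\nu(b)\}$. Their images are the *walls* $W_\nu$ and the *bands* $Y_\nu$.

(b) The stratum $S$, its walls and its bands are pseudolinear.

(c) Put $\tau_\nu=(t-\xi_{\nu-1})/(\xi_\nu-\xi_{\nu-1})$ on $Y_\nu$. There is a continuous $\eta:S\to(0,1/2)$ such that the graph of $\tau_\nu$ is uniform near each point with $\tau_\nu<\eta(b)$ or $\tau_\nu>1-\eta(b)$.

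The existence of such data passes to open subsets of $S$. To see that it is generic, let $D\subset P$ be definable, of dimension $d$, and disjoint from the diagonal. Apply Lemma 5 to the $(d+1)$-dimensional set $G(D\times[0,1])$. Take a $C^2$ cell decomposition of $D\times[0,1]$, compatible with the preimages of the resulting pieces, on whose cells $G$ is $C^2$. Over each $d$-dimensional base cell $S$, property (a) holds. The bands are open in pseudolinear manifolds, and so they are pseudolinear.

The walls are graphs over $S$. By Lemma 5, we obtain the rest of (b) after deleting a set of smaller dimension from $S$ and splitting the remainder into open pieces.

Finally, identify $Y_\nu$ with $S\times(0,1)$ through $(b,\tau_\nu)$. Decompose it into cells on which the tangent and normal sign sets of the graph of $\tau_\nu$ are constant. The lowest and highest cells over each $d$-dimensional base cell give (c). This step only subdivides $S$ and adds no walls.

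Lemma 2 now supplies the stratification. Let $L$ be the largest $k$ that occurs.

*Connectedness of a closed band.* Let $b^0,\dots,b^L\in S$ be as in the statement. They form a chain, and $Q=S\cap[b^0,b^L]$ is connected by Lemma 6. Fix $\nu$, and let $Z$ be the part of $W_{\nu-1}\cup Y_\nu\cup W_\nu$ lying over $Q$. By (a) and (1), $G$ is continuous up to the walls, so $Z$ is compact.

For $0<\varepsilon<\min_Q\eta$, the set
$$Z_\varepsilon=\{z\in Y_\nu\cap([b^0,b^L]\times\mathbb R^\ell):\ \varepsilon\le\tau_\nu(z)\le1-\varepsilon\}$$
is homeomorphic to $Q\times[\varepsilon,1-\varepsilon]$. By (c) and Lemma 4, it meets every box in a connected set.

The same is true of $Z$. Indeed, any $p,q\in Z$ are limits of points $p_\varepsilon,q_\varepsilon\in Z_\varepsilon$. A Hausdorff limit of a sequence of the compact connected sets $Z_\varepsilon\cap[p_\varepsilon,q_\varepsilon]$ is a connected subset of $Z\cap[p,q]$ containing $p$ and $q$.

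*Crossing one band.* Let $p\in W_\nu\cap Z$ and $q\in W_{\nu-1}\cap Z$ satisfy $p\le q$. We claim that
$$(p,q)\in E_{W_\nu}E_{Y_\nu}E_{W_{\nu-1}}. \tag{3}$$
By compactness, we can minimize $\|q'-p'\|_1$ over all $p'\in W_\nu$ and $q'\in W_{\nu-1}$ with $p\le p'\le q'\le q$. The walls are compact over $Q$, so Lemma 6 gives $(p,p')\in E_{W_\nu}$ and $(q',q)\in E_{W_{\nu-1}}$.

We have $p'\ne q'$, and by minimality $[p',q']$ meets the two walls only at $p'$ and $q'$. Since $Z\cap[p',q']$ is connected, it contains points $p''\ne p'$ arbitrarily close to $p'$. Likewise, $Z\cap[p'',q']$ contains points $q''\ne q'$ arbitrarily close to $q'$. The box $[p'',q'']$ misses both walls, so
$$Y_\nu\cap[p'',q'']=Z\cap[p'',q'']$$
is compact. Lemma 6 gives $(p'',q'')\in E_{Y_\nu}$. As this relation is closed, $(p',q')\in E_{Y_\nu}$. This proves (3).

*Crossing all bands.* Write $w_\nu(b)=\gamma(b,\xi_\nu(b))$. For $0\le i<k$ and $\nu=k-i$,
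$$w_\nu(b^i)\le r^i\le a^{i+1}\le w_{\nu-1}(b^{i+1}).$$
Thus (3) applies to $p=(b^i,w_\nu(b^i))$ and $q=(b^{i+1},w_{\nu-1}(b^{i+1}))$.

The relations in (3) are tame in the closed set $P\times A$ and depend only on $S$ and $\nu$. Project them to $A$ and compose them for $\nu=k,\dots,1$. The result relates $w_k(b^0)=r^0$ to $w_0(b^k)=a^k$. Let $E$ be the union of these compositions over all strata, together with the diagonal. ∎

## 5 Definability of the Accessible Set

We can now prove the connection theorem.

**Theorem 9.** *There are an integer $N$ and a definable family $\mathcal C$ of paths in $X$ such that:*

1. *Along each path of $\mathcal C$, every coordinate $x_i$ and every objective $F_j$ is monotone.*
2. *For any $x^1,\dots,x^N\in X$, some path of $\mathcal C$ leads from $x^i$ to $x^k$ for some $i<k$.*

*Proof.* We first prove the following assertion. If $A\subset\mathbb R^\ell$ is closed and definable, there is a tame relation in $A$ that relates some term of every sufficiently long chain in $A$ to a later term.

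Stratify $A$ by pseudolinear manifolds, and let $E_1$ be given by Lemma 7. For each stratum $M$, put
$$P_M=\{(a,r)\in E_1:\ r\in\overline M\}.$$
This is a closed tame relation in $A$. Lemma 8 provides a stratification of $P_M$, an integer $L$, and a tame relation $E_2$ in $A$. We may use the same $L$ for all $M$. Apply Lemma 7 to $P_M$, with this stratification and with the order reversed, to obtain a tame relation $E_3$ in $P_M$. All these objects are fixed before a chain is given.

Take a long chain in $A$. Lemma 7 gives a stratum $M$ and points $a^i,r^i$ satisfying (2), with $K$ as large as we wish. The pairs $b^i=(a^i,r^i)$ form a chain in $P_M$. Apply the reversed Lemma 7 to it, and renumber the resulting subchain as $b^1,\dots,b^{2L+2}$. Property (2) is preserved. We obtain points $\hat b^i=(\hat a^i,\hat r^i)$ in one stratum $S$ of $P_M$ such that
$$\hat b^1\le b^1\le\hat b^2\le b^2\le\cdots,\qquad(\hat b^i,b^i)\in E_3,\qquad S\cap[\hat b^1,\hat b^{2L+2}]\text{ is compact}.$$
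We show that, for some $k\ge2$, each link in
$$a^1\ \longrightarrow\ r^1\ \longrightarrow\ \hat r^2\ \longrightarrow\ \hat a^k\ \longrightarrow\ a^k \tag{4}$$
belongs to one of our tame relations. The first link lies in $E_1$.

For the second link, consider the increasing path in $P_M$ from $\hat b^2$ to $b^2$. Its second component runs in $\overline M\cap[r^1,r^2]$ and ends in $M\cap[r^1,r^2]$. The latter set is open in the former, and it is compact by (2). Hence $\hat r^2\in M$, and Lemma 6 gives $(r^1,\hat r^2)\in E_M$.

For the third link, observe that
$$\hat r^i\le r^i\le a^{i+1}\le\hat a^{i+2}.$$
So Lemma 8 applies to $\hat b^2,\hat b^4,\dots,\hat b^{2L+2}$ and gives $(\hat r^2,\hat a^k)\in E_2$ for some $k\ge2$.

The fourth link lies in the projection of $E_3$ to the first component. Compose the four relations and take the union over $M$. By Lemma 1, this proves the assertion.

Now decompose the graph of $F$ into cells. Make each cell closed by appending the reciprocal of the distance to its frontier, as in Lemma 5. Apply the assertion to each of these closed sets and to each of its coordinate reflections. Let $\mathcal C$ consist of the projections to $X$ of all the resulting paths.

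By the pigeonhole principle and the Erdős–Szekeres theorem, a long sequence in $X$ has a long subsequence whose lift is a chain in one of these finitely many sets. The theorem follows. ∎

**Theorem 10.** *For a definable set $X$ and a continuous definable map $F:X\to\mathbb R^m$:*

1. *The accessibility relation $R$ is definable.*
2. *There is a definable family of descent paths that contains a path from $x$ to $x'$ for every $(x,x')\in R$.*
3. *If $X$ is compact, then $R$ is compact.*

*Proof.* Let $D_0$ consist of the pairs $(x,x')$ with $F(x')\le F(x)$ that are joined by a path of $\mathcal C$. Such a path is a descent path. By Theorem 9, any $N$ points with nonincreasing values of $F$ contain a pair in $D_0$, in the given order. In particular, $D_0$ contains the diagonal.

Define $D_1$ and $D_2$ as the sets of $(x,x')\in X\times X$ satisfying, respectively,
$$x'\in\overline{\{z:(x,z)\in D_0,\ F(z)\ge F(x')\}},\qquad x\in\overline{\{z:(z,x')\in D_0,\ F(z)\le F(x)\}}.$$
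Both are definable and contain $D_0$.

For $(x,x')\in D_1$, choose definably a point $z(\varepsilon)$ of the first set in braces within distance $\varepsilon$ of $x'$. There is a definable $\varepsilon_0(x,x')>0$ such that, on $(0,\varepsilon_0]$, the curve $z$ is continuous and every $F_j\circ z$ is monotone. Since $F_j(z(\varepsilon))\ge F_j(x')$, these functions do not increase as $\varepsilon\downarrow0$. Following a path of $\mathcal C$ to $z(\varepsilon_0)$, and then this curve, gives a descent path from $x$ to $x'$. The relation $D_2$ is symmetric. Thus $D=D_1\cup D_2$ is realized by a definable family of descent paths.

Let $\gamma$ be an arbitrary descent path and let $t\in(0,1]$. We claim that $(\gamma(s),\gamma(t))\in D_1$ for all $s<t$ close to $t$. Otherwise, there is a sequence $s_k\uparrow t$ of exceptions. By the definition of $D_1$, for each $k$ there are only finitely many $k'>k$ with $(\gamma(s_k),\gamma(s_{k'}))\in D_0$. We can then select $N$ terms, none related by $D_0$ to a later one. This is a contradiction. Similarly, for $t<1$ we have $(\gamma(t),\gamma(s))\in D_2$ for all $s>t$ close to $t$.

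By compactness of $[0,1]$, there is a finite sequence $\gamma(0)=z^0,\dots,z^k=\gamma(1)$ with consecutive pairs in $D$. Take a shortest such sequence. If $k\ge2N$, then two of $z^0,z^2,\dots,z^{2N-2}$ are related by $D_0\subset D$, and the sequence can be shortened. Hence
$$R=D^{2N}, \tag{5}$$
which proves items 1 and 2.

If $X$ is compact, the paths in item 2 have uniformly bounded length, since their coordinates have a bounded number of monotone pieces. Item 3 follows from the Arzelà–Ascoli theorem. ∎

The theorem is uniform in parameters. If $X$ and $F$ depend definably on a parameter $c$, with $F$ jointly continuous, treat $c$ as a variable and add the objectives $c_i$ and $-c_i$. These keep $c$ fixed along descent paths.

The Pareto optimal and locally Pareto optimal points also form definable sets. In a semialgebraic problem, the optima accessible from $x$ are therefore described by finitely many polynomial equations and inequalities, jointly in $x$ and the optimum. Each is reached along a bounded number of algebraic arcs of bounded degree.

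**Corollary 11.**

1. *The local Pareto optima can be partitioned into finitely many definable sets, within each of which no point dominates another.*
2. *If $X$ is compact, the local Pareto optima accessible from any given point form a nonempty definable set.*

*Proof.* Let $\Lambda$ be the set of local Pareto optima. The map $F$ is constant along every descent path in $\Lambda$. Otherwise, the last point of the path at which $F$ has its initial value would not be locally optimal. Theorem 9, applied to $\Lambda$, therefore bounds the length of sequences in $\Lambda$ in which each term dominates the previous one. Partition $\Lambda$ by the greatest length of such a sequence ending at a point. This proves item 1.

For item 2, minimize $\sum_jF_j$ over the compact accessible set. If the minimizer were not locally optimal, curve selection and the monotonicity theorem would give a descent path from it that lowers this sum. ∎

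## 6 Newton-Type Methods

A *descent sequence* is a sequence in $X$ with $F(x^{k+1})\le F(x^k)$ for all $k$. The methods of [8, 9] generate descent sequences. A step of such a sequence may jump to a point that is not accessible. The next theorem shows that only a bounded number of jumps is ever needed.

For $\varepsilon>0$, let $R_\varepsilon$ consist of the pairs joined by a finite descent sequence whose steps have length at most $\varepsilon$.

**Theorem 12.** *Let $N$ be as in Theorem 9.*

1. *Every descent sequence splits into fewer than $N$ subsequences, in each of which every term is accessible from the earlier ones.*
2. *Every term of a descent sequence can be reached from the first by fewer than $N$ descent paths, separated by single steps of the sequence.*
3. *The relation $R_\varepsilon$ is definable, jointly in $\varepsilon$. If $X$ is compact, then $\bigcap_{\varepsilon>0}R_\varepsilon=R$.*

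*Proof.* Order the indices by putting $i\preceq k$ if $i\le k$ and $(x^i,x^k)\in R$. By Theorem 9, every antichain has fewer than $N$ elements. Dilworth's theorem [4] gives item 1.

For item 2, fix $k$. From $x^0$, go by a descent path to the last accessible term with index at most $k$. Unless its index is $k$, take the next step of the sequence and repeat. None of the starting points of these paths is accessible from an earlier one, so there are fewer than $N$ of them.

Let $J_\varepsilon$ be the definable relation consisting of single descent steps of length at most $\varepsilon$. Sampling a path shows that $R\subset R_\varepsilon$. Item 2 therefore gives $R_\varepsilon=(RJ_\varepsilon)^N$, which is definable jointly in $\varepsilon$.

If $X$ is compact, let $\varepsilon\to0$ along a sequence for which all intermediate points in this composition converge. Since $R$ is closed and transitive, the last assertion follows. ∎

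Now let $X$ be open and $F$ be $C^1$, and fix $\sigma\in(0,1)$. A *Newton-type run* is a sequence $x^{k+1}=x^k+t_ks^k$, with $t_k\in(0,1]$, satisfying the following conditions.

(a) For some symmetric positive definite matrices $B_j^k$, the vector $s^k$ solves
$$\min_{s\in\mathbb R^n}\ \max_{j=1,\dots,m}\ \nabla F_j(x^k)^Ts+\tfrac12s^TB_j^ks. \tag{6}$$

(b) If $\theta_k$ is the optimal value of (6), then $F_j(x^{k+1})\le F_j(x^k)+\sigma t_k\theta_k$ for all $j$.

(c) The step does not overshoot: the segment from $x^k$ to $x^{k+1}$ lies in $X$, and $\nabla F_j(z)^Ts^k<0$ for every $z$ on it and every $j$.

With $B_j^k=\nabla^2F_j(x^k)$, conditions (a) and (b) are the direction and the acceptance test of [8]. Condition (c) is an additional restriction, which excludes jumps.

**Theorem 13.** *Let $X$ be open and definable, and let $F$ be definable and $C^1$. The following sets are definable:*

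1. *The set $I$ of pairs $(x^0,x)$ such that $x$ is an iterate of some Newton-type run from $x^0$.*
2. *The set of pairs $(x^0,\bar x)\in X\times X$ such that $\bar x$ is the limit of some infinite Newton-type run from $x^0$.*

*Proof.* For $\delta>0$, let $R^{(\delta)}$ be the accessibility relation for the objectives $F_j\pm\delta x_i$, with all choices of $i$, $j$ and the sign. It is definable jointly in $\delta$, and it grows as $\delta$ decreases. We show that $I=\bigcup_{\delta>0}R^{(\delta)}$.

By (c), the polygon of a finite run is a descent path for these objectives when $\delta$ is small. This gives one inclusion.

Conversely, sample a descent path for $R^{(\delta)}$ finely. Let $x\ne x^+$ be consecutive sample points, and put $d=x^+-x$ and $\Delta_j=F_j(x^+)-F_j(x)$. Then $\Delta_j\le-\delta\|d\|_\infty$. The gradients are uniformly continuous near the path. For a fine enough sampling, the segment therefore lies in $X$, and
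$$\tfrac32\Delta_j\le\nabla F_j(z)^Td\le\tfrac12\Delta_j<0$$
at all its points $z$. This gives (c).

Let $g$ be a gradient $\nabla F_j(x)$ for which $g^Td$ is largest. Take all matrices in (6) equal to
$$B=\mathrm{Id}-\frac{dd^T}{d^Td}+\frac{gg^T}{|g^Td|}.$$
This matrix is positive definite and $Bd=-g$. Thus $d$ satisfies the optimality condition of (6), and $\theta=\frac12g^Td$. Moreover, $\Delta_j\le\frac23g^Td\le\sigma\theta$, so the full step satisfies (b). This proves item 1.

For item 2, we show that $\bar x$ is the limit of an infinite run from $x^0$ exactly when it lies in the closure of
$$\{z:\ (x^0,z)\in I,\ F(z)>F(\bar x)\}. \tag{7}$$
Necessity holds because all objectives decrease strictly along a run.

For sufficiency, select a definable curve $z(\varepsilon)$ in (7) that tends to $\bar x$ as $\varepsilon\downarrow0$. For small $\varepsilon$, it is $C^1$ and every $F_j\circ z$ has positive derivative. Each compact subarc, traversed toward $\bar x$, is then a descent path for some $R^{(\delta)}$. First reach the curve by a finite run, and then sample successive subarcs as above. This gives a run converging to $\bar x$. ∎

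## 7 Inner Distances and Ordering Cones

Let $g(v)=\max_{1\le i\le k}(\lambda^i)^Tv$ be a nonnegative function on $\mathbb R^m$. Define the *cost* of a path $\gamma$ in $X$ as the supremum of
$$\sum_\nu g\big(F(\gamma(t_{\nu+1}))-F(\gamma(t_\nu))\big)$$
over all partitions of $[0,1]$. Let $d_g(x,x')\in[0,\infty]$ be the infimum of the costs of paths from $x$ to $x'$.

For $g(v)=\sum_j\max(v_j,0)$, this is the total deterioration of the objectives that is needed to pass from $x$ to $x'$. If $F$ is the identity and $g$ is a polyhedral norm, it is the inner distance of $X$.

**Theorem 14.** *The function $d_g$ is definable. If $X$ is compact, its finite values are attained by the paths of one definable family. In particular, the inner distance of any definable set with respect to any polyhedral norm is definable.*

*Proof.* On $X\times\mathbb R$, consider the objectives $(\lambda^i)^TF(x)-u$. A path is a descent path for them exactly when all its increments satisfy $g(\Delta F)\le\Delta u$. Hence a descent path from $(x,0)$ to $(x',c)$ projects to a path of cost at most $c$.

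Conversely, let $\gamma$ have cost at most $c$, and let $u(t)$ be the cost of $\gamma|_{[0,t]}$. Cost is additive over subintervals. The function $u$ is continuous: if a fine partition realizes the total cost up to $\varepsilon$, then the cost of each of its intervals is at most $g(\Delta F)+\varepsilon$. Thus $(\gamma,u)$, followed by a segment on which only $u$ increases, is a descent path from $(x,0)$ to $(x',c)$.

Theorem 10 now shows that $d_g$ is definable. For compact $X$, item 3 of that theorem, applied to $X\times[0,c]$, shows that finite infima are attained. Item 2 provides the family. ∎

For example, the $\ell^1$ and $\ell^\infty$ inner distances of a semialgebraic set are semialgebraic. The Euclidean inner distance already fails to be semialgebraic on a circle.

Theorem 10 also applies to motion among moving obstacles, a problem studied in [15]. If the velocity is confined to a fixed polytope, the admissible directions in space-time form a polyhedral cone. When the free part of space-time is semialgebraic, so is the reachable set.

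Finally, let the objectives be ordered by a cone $K$, so that a descent path satisfies $F(\gamma(s))-F(\gamma(t))\in K$ for $s\le t$. If $K=\{y:Ay\ge0\}$ is polyhedral, our results apply to $AF$. The next theorem shows that polyhedrality is necessary.

**Theorem 15.** *Let $K\subset\mathbb R^m$ be a closed, convex, pointed, definable cone with nonempty interior, and suppose that it is not polyhedral.*

1. *There is a polynomial map on a compact interval with an infinite sequence of local $K$-optima, each strictly dominating the previous ones, no two of which are joined by a descent path.*
2. *If $K$ is semialgebraic, there is a smooth semialgebraic problem in two variables whose accessibility relation is not semialgebraic.*

*Proof.* In suitable linear coordinates, $K=\{(t,v):t\ge h(v)\}$, where $h$ is finite, sublinear and definable. The function $h$ is $C^3$ on finitely many open cells with dense union. If its Hessian vanished on all of them, $h$ would be a maximum of finitely many affine functions, and $K$ would be polyhedral. So there are $v\ne0$ and $w$ such that $\varphi(x)=h(v+xw)$ is $C^3$ near $0$ and $\varphi''(0)>0$.

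For item 1, let $\psi(x)$ be the quadratic Taylor polynomial of $\varphi$ at $0$, minus $Cx^3$. For large $C$ and small $x_0>0$, we have $\psi<\varphi$ on $(0,x_0]$. Put
$$F(x)=\int_0^x(\psi(s),\,v+sw)\,ds,\qquad 0\le x\le x_0.$$
Then $F'(x)\notin K$ for $x>0$. Since $F'(0)\in K\setminus\{0\}$ and $K$ is pointed, also $-F'(x)\notin K$ if $x_0$ is small. So each $x>0$ is incomparable with all other nearby points. It is a local optimum, and every descent path from it is constant.

On the other hand, the mean of $\psi$ over $[x/2,x]$ exceeds $\varphi(3x/4)$ by
$$\varphi''(0)\,x^2/96+O(x^3).$$
Thus $F(x)-F(x/2)\in\operatorname{int}K$ for small $x>0$. After decreasing $x_0$, the points $2^{-k}x_0$ prove item 1.

For item 2, choose an open interval $J\subset(0,\infty)$ on which $\varphi$ is smooth and $\varphi''>0$. Put
$$u(x)=\pm\frac1{x\varphi''(x)},\qquad c(x)=u'(x)v+(xu'(x)-u(x))w.$$
Then $c'(x)=u''(x)(v+xw)$, and
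$$\int u''\varphi\,dx=u'\varphi-u\varphi'\pm\log x. \tag{8}$$
Since the logarithm is not semialgebraic, $u''$ does not vanish identically. Shrink $J$ and choose the sign so that $u''>0$. Then $h(c')=u''\varphi$.

Consider $F(t,x)=-(t,c(x))$ on $\mathbb R\times J$. For $x>x_1$ in $J$, the point $(t,x)$ is accessible from $(0,x_1)$ exactly when
$$t\ge\int_{x_1}^xh(c'(s))\,ds.$$
For sufficiency, follow the graph of this integral and then increase $t$. For necessity, sum the inequalities $h(\Delta c)\le\Delta t$ between the first visits of the path to the points of a fine partition of $[x_1,x]$, and pass to the limit. By (8), this accessible set is not semialgebraic. ∎

## 8 Conclusions

For a continuous definable multiobjective problem, the set of points accessible by descent belongs to the same o-minimal structure as the data, and paths of bounded complexity reach all of it. Discrete descent methods can get further only through a bounded number of jumps. Among closed, convex, pointed and solid semialgebraic ordering cones, the polyhedral ones are exactly those for which every continuous semialgebraic problem has a semialgebraic accessibility relation.

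We have not obtained an explicit bound for $N$ in terms of dimensions and degrees. Theorem 13 describes the outcomes of a whole class of Newton-type runs, and does not identify the one selected by a fixed rule for the matrices. We also do not know whether Theorem 9 can be strengthened to a finite definable partition in which any two points of one part are joined by a monotone path.
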